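\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{{\noindent\it Proof:}\quad}{\hfill $\square$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Exp}{\operatorname{Exp}}

\begin{document}

\title{A Short Derivation of the Age of Processed Information under Exponential Delays, with a Corrected FCFS Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The age of processed information (AoPI) measures how old the newest correct result of a video analytics service is. Li \textit{et al.} state closed forms for its average under exponential transmission and computation delays, with each frame recognized correctly with probability $p$, independently of everything else. They treat a stable first-come-first-serve (FCFS) server and a preemptive server, through two separate area computations. We handle both policies with one short argument. The stationary age is distributed as the wait for a correct result on a frame not yet generated, and memorylessness yields the mean of this wait. No correlation, transform or system of balance equations has to be evaluated. The preemptive formula is proved exactly as stated. The stated FCFS formula turns out to be true for $p=1$ and strictly too small for every $p<1$. We prove the exact formula for all $p\in(0,1]$ in the same model, and correct the accuracy threshold that separates the two policies.
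\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} edge video analytics service is useful only when its results are both recent and correct. Li \textit{et al.} \cite{Li} combine these two requirements in the age of processed information (AoPI). In their model, a camera uploads frames back to back at rate $\lambda$, a server computes at rate $\mu$, both delays are exponential, and each result is independently accurate with probability $p$.

Their main analytical result is a pair of closed forms \cite[Theorems 1 and 2]{Li}, which serve as the objective in the rest of their paper. For the first-come-first-serve (FCFS) policy with $\lambda<\mu$, the average AoPI is stated to be
\begin{equation}
\label{pubF}
\tilde A_{\mathrm F}=\Big(1+\frac1p\Big)\frac1\lambda+\frac1\mu+\frac{2\lambda^3+\lambda\mu^2-\mu\lambda^2}{\mu^4-\mu^2\lambda^2}.
\end{equation}
For last-come-first-serve with preemption (LCFSP), it is
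\begin{equation}
\label{pubL}
A_{\mathrm L}=\Big(1+\frac1p\Big)\frac1\lambda+\frac1{p\mu}.
\end{equation}

Both derivations cut the area under the age curve into pieces, whose means involve products of random durations. These are evaluated by a triple integral under FCFS, and by conditional densities and moment generating functions under LCFSP. This raises a question: \textit{Can the average AoPI be found without multiplying two random durations at all?}

It can, by looking forward in time. We fix an instant and ask how long it takes to obtain an accurate result on a frame generated after that instant. This wait has the same law as the AoPI, and its mean is a sum of first moments. Our contributions, all in the model above, are the following.
\begin{itemize}
\item Under FCFS with $\lambda<\mu$, we find the exact average AoPI for every $p\in(0,1]$ by asking only whether the server is busy or idle at the fixed instant (Theorem \ref{thF}). This proves (\ref{pubF}) for $p=1$. For $p<1$, \emph{formula (\ref{pubF}) is false}, and Theorem \ref{thF} replaces it with no added hypothesis.
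\item Under LCFSP, we prove (\ref{pubL}) for all $\lambda,\mu>0$ and $p\in(0,1]$ by counting rounds (Theorem \ref{thL}).
\item We trace the effect of the correction. The threshold between the policies moves in favor of LCFSP (Theorem \ref{thC}). The guarantee for the online method of \cite{Li} survives when the slot conditions are i.i.d. (Theorem \ref{thO}).
\end{itemize}

Section \ref{rel} discusses earlier work and Section \ref{mod} fixes the model. Section \ref{ana} derives the closed forms, and Section \ref{onl} treats the online method. Section \ref{dis} locates the faulty step in \cite{Li} and gives an independent check. Section \ref{con} concludes.

\section{Related Work}
\label{rel}
We group the closest works by method.

\textbf{Area decomposition}: Kuang \textit{et al.} \cite{Kuang} obtained the case $p=1$ of (\ref{pubF}), using the triple integral that reappears in \cite{Li}. For $p<1$, inaccurate frames occupy the server like the traffic of a second source. The closest model is therefore the multi-source FCFS M/M/1 queue, which differs from ours in that packets are stamped on arrival. Its first analysis was also in error, and was corrected by Moltafet \textit{et al.} \cite{Moltafet} and by Kaul and Yates \cite{KY}.

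\textbf{Balance equations and transforms}: The proof in \cite{KY} solves the stochastic hybrid system equations for a buffer of size $m$ and lets $m\to\infty$. Inoue and Takine \cite{IT} cover general service times. They combine a relation between age and peak age with the double Laplace transform of the transient workload, and then differentiate. Our parameter $\theta$ below occurs in both papers, up to a change of variable. For a preemptive server with stamps at arrival, the hybrid system analysis of Yates and Kaul \cite{YK} gives (\ref{pubL}) less the term $1/\lambda$.

\textbf{Age and reaction time}: The idea of Lemma \ref{dual} is known. Feng and Yang \cite{FY} relate cumulative age to cumulative detection delay in discrete time, and G\"unzel \textit{et al.} \cite{Gunzel} equate maximum data age with maximum reaction time. Likewise, Lemma \ref{fix} is an exponential special case of the classical theory of random walks stopped at a geometric time \cite{Feller}. We prove both lemmas directly.

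What we add is the use of the reaction time to compute the AoPI, together with the busy/idle split that reduces the FCFS case to two exponential laws. To our knowledge, this derivation and the correction of (\ref{pubF}) are new.

\section{System Model}
\label{mod}
We use the model of \cite[Section IV]{Li}, with one camera and fixed parameters. Write $\Exp(x)$ for the exponential law of rate $x$, and let $\rho=\lambda/\mu$.

\subsection{Frame Uploading Model}
Let $\cdots<\tau_0\le 0<\tau_1<\cdots$ be a Poisson process of rate $\lambda$. Frame $i$ is generated at $\tau_i$ and reaches the server at $\tau_{i+1}$, so its transmission time is $T_i=\tau_{i+1}-\tau_i$. Thus frame $0$ is in transit at time $0$, and the frames generated after time $0$ are $1,2,\dots$. The variables $\tau_1,T_1,T_2,\dots$ are i.i.d.\ $\Exp(\lambda)$.

\subsection{Frame Processing Model}
Frame $i$ needs computation time $O_i\sim\Exp(\mu)$ and is \emph{accurate} with probability $p\in(0,1]$. The computation times, the accuracy indicators and the Poisson process are mutually independent. Under FCFS, frames are served in order and $\rho<1$. Under LCFSP, an arriving frame replaces the frame in service, which is discarded.

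The system is in steady state. From queueing theory we need only the textbook steady state of the M/M/1 queue \cite{Kleinrock}: under FCFS, the unfinished work $U$ at the server at time $0$ is zero with probability $1-\rho$, and is $\Exp(\mu-\lambda)$ otherwise. Since $U$ is determined by the arrivals up to time $0$ and their computation times, it is independent of $(\tau_i)_{i\ge1}$ and $(O_i)_{i\ge0}$.

\subsection{Problem Formulation}
The AoPI $\Delta(t)$ is $t$ minus the generation time of the newest accurate frame completed by time $t$. It is a time-invariant function of a Poisson process with i.i.d.\ marks, hence stationary and ergodic. By the ergodic theorem, the average AoPI is almost surely
\begin{equation}
\label{avg}
\lim_{H\to\infty}\frac1H\int_0^H\Delta(t)\,dt=\E[\Delta(0)].
\end{equation}
Emptying the server at time $0$ does not change this limit. Under LCFSP it affects no later arrival, and under FCFS it affects none after the stationary queue first becomes empty.

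\section{AoPI Analysis}
\label{ana}
Define the \emph{reaction time} $R$ as the first time at which an accurate frame generated after time $0$ is completed.

\begin{lemma}
\label{dual}
Under either policy, $\Delta(0)$ and $R$ have the same law. In particular, the average AoPI is $\E[R]$.
\end{lemma}
\begin{proof}
Let $x\ge0$. Up to a null set, the events $\{\Delta(x)>x\}$ and $\{R>x\}$ both say that no accurate frame generated after time $0$ is completed by time $x$. By stationarity, $\PP(\Delta(0)>x)=\PP(\Delta(x)>x)=\PP(R>x)$.
\end{proof}

\subsection{Average AoPI under FCFS Policy}
\begin{theorem}
\label{thF}
In the model of Section \ref{mod}, with $0<\lambda<\mu$ and $0<p\le1$, the average AoPI under FCFS is
\begin{equation}
\label{AF}
A_{\mathrm F}=\Big(1+\frac1p\Big)\frac1\lambda+\frac1\mu+\rho\,w(\mu-\lambda)+(1-\rho)\,w(\theta),
\end{equation}
where $w(x)=\dfrac{\lambda}{x(\lambda+x)}$ and
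\begin{equation}
\label{theta}
\theta=\tfrac12\Big(\mu-\lambda+\sqrt{(\mu-\lambda)^2+4p\lambda\mu}\,\Big).
\end{equation}
\end{theorem}

The rate $\theta$ increases strictly from $\mu-\lambda$ to $\mu$ as $p$ goes from $0$ to $1$. It is the positive root of
\begin{equation}
\label{quad}
(\mu-\theta)(\lambda+\theta)=(1-p)\lambda\mu .
\end{equation}

For a law $\nu$ on $[0,\infty)$, let $\Gamma\nu$ be the law of $O+(Z-T)^+$, where $Z\sim\nu$, $O\sim\Exp(\mu)$ and $T\sim\Exp(\lambda)$ are independent. This is one step of Lindley's recursion \cite{Lindley}, and it commutes with mixtures of laws. If $Z\sim\Exp(x)$, then by memorylessness $(Z-T)^+$ is $\Exp(x)$ with probability $\lambda/(\lambda+x)$, and zero otherwise. In particular,
\begin{equation}
\label{mean}
\Gamma\Exp(x)\ \text{ has mean }\ 1/\mu+w(x).
\end{equation}

\begin{lemma}
\label{fix}
For $\lambda<\mu$, $0\le p\le1$ and $\theta$ as in (\ref{theta}), the law $\Exp(\theta)$ is the mixture
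\begin{equation}
\label{mix}
\Exp(\theta)=p\,\Exp(\mu)+(1-p)\,\Gamma\Exp(\theta).
\end{equation}
\end{lemma}
\begin{proof}
The right side is the law of an $\Exp(\mu)$ time, extended by an independent $\Exp(\theta)$ time with probability $(1-p)\lambda/(\lambda+\theta)$. By (\ref{quad}), this probability is $1-\theta/\mu$. The left side has the same description. Indeed, keep each point of a rate-$\mu$ Poisson process with probability $\theta/\mu$. The first kept point is $\Exp(\theta)$, and we reach it by waiting for the first point and starting afresh if that point is not kept.
\end{proof}

\medskip
\noindent\textit{Proof of Theorem \ref{thF}:}\quad
Let $K$ be the least $i\ge1$ such that frame $i$ is accurate. It is independent of all delays, and $\PP(K=k)=p(1-p)^{k-1}$. Let $Z_i$ be the time frame $i$ spends at the server. Frames are completed in order, so
\begin{equation}
\label{RF}
R=\tau_{K+1}+Z_K,\qquad \E[\tau_{K+1}]=\Big(1+\frac1p\Big)\frac1\lambda .
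\end{equation}
Moreover, $Z_0=O_0+(U-\tau_1)^+$ and $Z_i=O_i+(Z_{i-1}-T_i)^+$ for $i\ge1$. We condition on the state of the server at time $0$.

\emph{Busy, with probability $\rho$.} Here $U\sim\Exp(\mu-\lambda)$, and $\Gamma$ fixes this law by Lemma \ref{fix} with $p=0$. So every $Z_i$ with $i\ge0$, and hence $Z_K$, has law $\Gamma\Exp(\mu-\lambda)$.

\emph{Idle, with probability $1-\rho$.} Here $Z_0=O_0$, so $Z_k$ has law $\Gamma^k\Exp(\mu)$. Substitute (\ref{mix}) into itself repeatedly. The remainder after $n$ steps has mass $(1-p)^n\to0$, so
\[
\Exp(\theta)=\sum_{k\ge1}p(1-p)^{k-1}\,\Gamma^{k-1}\Exp(\mu).
\]
Applying $\Gamma$ to both sides shows that $Z_K$ has law $\Gamma\Exp(\theta)$.

By (\ref{mean}), $\E[Z_K]=1/\mu+\rho\,w(\mu-\lambda)+(1-\rho)\,w(\theta)$. Now (\ref{RF}) and Lemma \ref{dual} give (\ref{AF}).\hfill$\square$
\medskip

\begin{corollary}
\label{gap}
Let $\lambda<\mu$. Formula (\ref{pubF}) is exact for $p=1$. For $0<p<1$,
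\[
0<A_{\mathrm F}-\tilde A_{\mathrm F}<\frac{2\rho^2}{\lambda+\mu}.
\]
\end{corollary}
\begin{proof}
The last term of (\ref{pubF}) equals
\[
\frac{\lambda^2}{\mu^2(\mu-\lambda)}+\frac{\lambda(\mu-\lambda)}{\mu^2(\mu+\lambda)}=\rho\,w(\mu-\lambda)+(1-\rho)\,w(\mu).
\]
Thus $A_{\mathrm F}-\tilde A_{\mathrm F}=(1-\rho)(w(\theta)-w(\mu))$. This is strictly decreasing in $\theta$. It equals $2\rho^2/(\lambda+\mu)$ at $\theta=\mu-\lambda$ and vanishes at $\theta=\mu$.
\end{proof}

For example, $\lambda=1$, $\mu=2$ and $p=3/8$ give $\theta=3/2$ and $A_{\mathrm F}=91/20$, whereas $\tilde A_{\mathrm F}=90/20$.

\subsection{Average AoPI under LCFSP Policy}
\begin{theorem}
\label{thL}
In the model of Section \ref{mod}, with any $\lambda,\mu>0$ and $0<p\le1$, the average AoPI under LCFSP is given by (\ref{pubL}).
\end{theorem}
\begin{proof}
By memorylessness, we may drive the server by an independent Poisson clock of rate $\mu$, each tick of which completes the frame in service, if there is one. Wait until $\tau_1$, when frame $1$ is generated. Then repeat the following round: wait for the next arrival, and then for the next tick. The round lengths are i.i.d.\ with mean $1/\lambda+1/\mu$.

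During the first wait of a round, the server is empty or holds frame $0$. During the second, it holds a frame generated after time $0$. So the completions of frames generated after time $0$ are exactly the ends of the rounds. Each is accurate with probability $p$, independently of the others and of the round lengths. Hence $R$ is $\tau_1$ plus a geometric number of rounds, and
\[
\E[R]=\frac1\lambda+\frac1p\Big(\frac1\lambda+\frac1\mu\Big).
\]
Lemma \ref{dual} finishes the proof.
\end{proof}

\subsection{Comparison between Two Policies}
The threshold stated in \cite[Theorem 3]{Li} is
\[
\tilde p=\frac{1-\rho^2}{2\rho^3-2\rho^2+\rho+1},
\]
the value of $p$ at which $\tilde A_{\mathrm F}=A_{\mathrm L}$. It lies in $(0,1)$ for $0<\rho<1$. The exact threshold is smaller.

\begin{theorem}
\label{thC}
Under the hypotheses of Theorem \ref{thF}, $A_{\mathrm F}\ge A_{\mathrm L}$ if and only if $p\ge p^*$, where $p^*$ is the unique zero in $(0,1)$ of
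\[
g(p)=p\Big(1+\frac{\rho^2}{1-\rho}\Big)-\rho-\frac{\mu-\lambda}{\lambda+\theta}.
\]
Moreover, $p^*<\tilde p$.
\end{theorem}
\begin{proof}
By (\ref{quad}), $p\mu\,w(\theta)=1-\mu/(\lambda+\theta)$. Theorems \ref{thF} and \ref{thL} then give $p\mu(A_{\mathrm F}-A_{\mathrm L})=g(p)$. The function $g$ is continuous and strictly increasing because $\theta$ is. Finally, $g(0)=-1$, and $g(\tilde p)>0$ by Corollary \ref{gap}.
\end{proof}

At $\rho=1/2$, for instance, $\tilde p=0.6$ and $p^*\approx0.581$.

\section{Online Algorithm Analysis}
\label{onl}
The closed forms are used in \cite{Li} by an online method called LBCD. We check that its guarantee \cite[Theorem 4]{Li} does not depend on the form of the AoPI, so that (\ref{AF}) can replace (\ref{pubF}). The proof is the standard drift-plus-penalty argument \cite{Neely}, and we claim no novelty for it.

In slot $t$, the controller observes the slot conditions $\omega_t$ and makes a decision with AoPI $\bar A_t\ge0$ and accuracy $\bar P_t\in[0,1]$, both averaged over the cameras. Given a target $P_{\min}\in[0,1]$, put $d_t=P_{\min}-\bar P_t$, $q_1=0$ and $q_{t+1}=(q_t+d_t)^+$. LBCD minimizes $V\bar A_t+q_td_t$, for a fixed $V>0$, up to an error of at most $\Phi_{\max}$. Let $A_{\mathrm{opt}}$ be the infimum of the long-run expected AoPI over policies whose long-run expected accuracy is at least $P_{\min}$. We assume that the $\omega_t$ are i.i.d. This is not stated in \cite{Li}, but it is the standard setting for the comparison with a stationary policy made there.

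\begin{theorem}
\label{thO}
Suppose that the $\omega_t$ are i.i.d.\ and that $C=\frac12+\Phi_{\max}+VA_{\mathrm{opt}}$ is finite. Then, over any $H$ initial slots, LBCD satisfies
\begin{align}
\frac1H\sum_{t=1}^H\E[\bar A_t]&\le A_{\mathrm{opt}}+\frac1V\Big(\frac12+\Phi_{\max}\Big),\label{o1}\\
\frac1H\sum_{t=1}^H\E[\bar P_t]&\ge P_{\min}-\sqrt{2C/H}.\label{o2}
\end{align}
\end{theorem}
\begin{proof}
For fixed $q\ge0$, let $h(q)$ be the mean over $\omega_t$ of the infimum of $V\bar A_t+qd_t$ over decisions. Every policy satisfies $h(q)\le\E[V\bar A_t+qd_t]$ in every slot. Averaging over time for policies that meet the target gives $h(q)\le VA_{\mathrm{opt}}$.

Under LBCD, $q_t$ is independent of $\omega_t$ and $q_{t+1}^2\le q_t^2+2q_td_t+1$. Therefore
\[
\E\big[\tfrac12q_{t+1}^2-\tfrac12q_t^2+V\bar A_t\big]\le\tfrac12+\Phi_{\max}+\E[h(q_t)]\le C.
\]
Summing gives $\frac12\E[q_{H+1}^2]+V\sum_{t\le H}\E[\bar A_t]\le CH$. Dropping the first term yields (\ref{o1}). Dropping the second yields $\E[q_{H+1}]\le\sqrt{2CH}$, and (\ref{o2}) follows from $q_{H+1}\ge\sum_{t\le H}d_t$.
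\end{proof}

Bound (\ref{o1}) is the AoPI bound of \cite{Li}. The accuracy bound given there has right side $P_{\min}-(\frac12+VA_{\max})/\epsilon$, with $A_{\max}\ge0$ and an accuracy surplus $0<\epsilon\le1-P_{\min}$. That right side is negative, since $\epsilon P_{\min}\le\frac14$, so the bound holds automatically.

\section{Discussions}
\label{dis}
\subsection{The Faulty Step in the Earlier Derivation}
Equation (21) of \cite{Li} treats the time $D_i$ between the departures of frames $i$ and $i+1$ as independent of the earlier transmission times $T_{i-j}$, $j\ge1$. However,
\[
D_i=O_{i+1}+(T_{i+1}-Z_i)^+ .
\]
With all other delays fixed, increasing $T_{i-j}$ can only decrease $Z_i$, and so can only increase $D_i$. The increase is strict when frames $i-j,\dots,i$ all wait and frame $i+1$ finds the server idle, which has positive probability. Hence $D_i$ and $T_{i-j}$ are positively correlated. Kuang \textit{et al.} \cite[Eq.~(12)]{Kuang} had noted this dependence for $j=0$. The affected terms in \cite{Li} carry the weight $(1-p)^j$, which is why the error disappears at $p=1$.

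\subsection{An Independent Check}
Suppose that frames are stamped on arrival, so that frame $0$ also counts as new. Then $R$ has the law of $\tau_K+Z_{K-1}$. By the proof of Theorem \ref{thF}, $Z_{K-1}$ is $\Exp(\mu-\lambda)$ in the busy case and $\Exp(\theta)$ in the idle case. The average age is therefore
\begin{equation}
\label{multi}
\frac1{p\lambda}+\frac{\rho}{\mu-\lambda}+\frac{1-\rho}{\theta}.
\end{equation}
This is the age of a source of rate $p\lambda$ in an FCFS M/M/1 queue of total rate $\lambda$. For that system, \cite[Corollary 1]{IT}, whose root $\gamma$ equals $\theta-\mu+\lambda$, gives
\[
\frac1{\mu-\lambda}+\frac{1-p}{p\mu}+\frac{(1-\rho)(\lambda+\theta)}{p\lambda\mu}.
\]
The two expressions agree, because (\ref{quad}) gives $(\lambda+\theta)/(p\lambda\mu)=1/(p\lambda)+1/\theta$. Our argument thus also recovers the known multi-source M/M/1 formula, without the truncated balance equations of \cite{KY} or the transient transform of \cite{IT}.

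\section{Conclusion and Future Work}
\label{con}
With exponential delays and independent recognition outcomes, the average AoPI can be read off from a reaction time. Under LCFSP, this time consists of one exponential wait and a geometric number of rounds. Under stable FCFS, its mean follows from one identity between exponential laws, applied to a busy and to an idle server. This confirms the LCFSP formula of \cite{Li}, confirms its FCFS formula for $p=1$, and corrects the latter for $p<1$. We have not re-examined the convexity properties used by the solver in \cite{Li} for the corrected formula. Since Lemma \ref{dual} rests only on stationarity, it may also help with general delay laws and correlated recognition errors.

\end{document}
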